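\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ad}{{\alpha_{\mathrm{down}}}}
\newcommand{\au}{{\alpha_{\mathrm{up}}}}
\newcommand{\tnd}{\tau_{\mathrm{nd}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Minimax Rate for Calibrating a Nearly Monotone Predictor\\ of Unobserved No-Purchase Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that records only purchases can recover no-purchase probabilities from a biased auxiliary predictor, provided the predictor tends to order observations correctly. Xiong, Talluri and Wang (2026) do this by maximum rank correlation (MRC). In their leading case, they bound the error in the $d$ outside-utility coefficients by order $\sqrt{d\log(n/d)/n}+\delta_0+\tau_s$. Here $n$ is the number of predictor queries, $\delta_0$ is the fraction of arbitrarily ordered pairs, and $\tau_s$ is the utility-learning error. Under the same assumptions, we give an estimator with error of order
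\[
(d\log n/n)^2+\delta_0+\tau_s .
\]
For every fixed bound in $(0,1/2)$ on the pairwise flip probability, $d\ge3$ and large $n\ge d^3$, we prove that this rate is minimax optimal, logarithm included. The estimator is a tournament in which each candidate challenges the others on pairs that are close in its own ranking. A change of estimator is necessary: the worst-case error of MRC is at least of order $1/n$.
\end{abstract}

\section{Introduction}
Transaction records show what customers bought. They rarely show who left without buying, and so they say little about the strength of the outside option. \citet{XTW} propose to fill this gap with an external predictor of the no-purchase probability. In a logit model the no-purchase log-odds are linear in the outside features and the inclusive value of the assortment, and the coefficient on the inclusive value is known. The \emph{ordering} of the log-odds therefore determines the remaining coefficients, even when the predictor's levels are wrong.

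Their main guarantee for such predictors (their Theorem~4) concerns the MRC estimator. It has a sampling term of order $\sqrt{d\log(n/d)/n}$ and a floor caused by badly ordered pairs and imperfectly learned utilities. We ask how small the error can be under the assumptions of that theorem. It turns out that the sampling term can be raised to the fourth power and no further, while the floor must stay.

The method has two ingredients:
\begin{itemize}
\item \textbf{Local comparisons:} two nearby candidates are best told apart by nearly tied pairs. A sample contains many such pairs, and no single observation belongs to a large share of them.
\item \textbf{Limited influence:} we use only pairs that lie within a window of one candidate's ranking. One wrong prediction then spoils few comparisons, whereas in MRC it can spoil $n-1$.
\end{itemize}

\paragraph{Contributions.}
We (i) improve the finite-sample bound of \citet{XTW} for all of their design exponents, with no added assumption (Theorem~\ref{thm:upper}); (ii) prove a matching lower bound in their leading case, where both exponents equal one (Theorem~\ref{thm:lower}); and (iii) show that no analysis of MRC can reach this rate (Theorem~\ref{thm:mrc}). The estimator needs no knowledge of the noise levels or design constants, and the first-stage errors may depend on the data in any way.

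\section{Related Literature}
\subsection{Calibration of Unobserved Choice}
Estimation with censored no-purchases has been approached through incomplete-data likelihoods \citep{TvR} and two-step procedures \citep{NFGJ}. The auxiliary-predictor formulation, the identity \eqref{eq:index} and both of our assumptions come from \citet{XTW}, who give no lower bounds.

\subsection{Estimation from Ranks}
Three lines of work bear on the rate.
\begin{itemize}
\item \emph{Rank correlation.} MRC is due to \citet{Han}. In smooth noise models it is $\sqrt n$-consistent \citep{Sherman}, and \citet{FHLZ} treat growing dimension.
\item \emph{Fast rates under bounded noise.} \citet{MN} find the rate $d\log(n/d)/n$ for halfspace classification. \citet{CLV} prove an excess-risk bound of order $d\log n/n$ for empirical ranking-risk minimization under a variance condition. That condition holds here when $\delta_0=0$, and theirs is the best earlier rate we know to apply.
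\item \emph{Noiseless orderings.} \citet{NGV} reconstruct a vector from the exact ordering of $n$ frame coefficients. Their simulations show a mean squared error of order $n^{-4}$.
\end{itemize}
An error of order $n^{-2}$ has thus been seen for exact rankings. We show that it persists under random flips, corrupted pairs, covariate error and designs without moments, and we find its exact cost in $d$ and $\log n$. Our proofs borrow estimation by pairwise tests \citep{Birge}, sample compression \citep{FW}, and the use of neighborly point sets to obtain a logarithm in a lower bound \citep{MN}.

\section{Problem Setup}
\paragraph{Choice model.}
Given a context $X$ and an assortment $\mathcal S$, a customer picks $i\in\mathcal S\cup\{0\}$ with probability proportional to $e^{u_i(X)}$. The outside utility is $u_0(X)=\gamma^{*\top}z(X)$, with $z(X)\in\R^d$ observed. Put $s=\log\sum_{i\in\mathcal S}e^{u_i(X)}$, $W=(z,s)$, $\theta_\gamma=(\gamma,-1)$ and $\theta^*=\theta_{\gamma^*}$. The no-purchase probability $p_0$ has log-odds
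\begin{equation}\label{eq:index}
\eta=\gamma^{*\top}z-s=\theta^{*\top}W .
\end{equation}

\paragraph{Data and predictor.}
Let $Y$ be the logit reported by the predictor, and let $(W_k,y_k)$, $k=1,\dots,n$, be i.i.d.\ copies of $(W,Y)$, with $n\ge2$. An estimator sees $(z_k,\hat s_k,y_k)_{k\le n}$. The learned inclusive values satisfy $\max_k|\hat s_k-s_k|\le\tau_s$ for a number $\tau_s\in[0,1/2]$, and are otherwise arbitrary. For an independent copy $(W',Y')$, write
\[
D=W-W',\qquad U=\theta^{*\top}D,\qquad \mathcal O=\{U\ne0\}.
\]
The next two conditions are Assumptions~5 and~6 of \citet{XTW}.

\begin{assumption}[Nearly monotone bias]\label{as:mono}
For some $\rho_0\in[0,1/2)$ and $\delta_0\in[0,1)$, a set $\mathcal G\subseteq\mathcal O$ of pairs has probability at least $1-\delta_0$, and on $\mathcal G$ we have $\Pr(\sign(Y-Y')\ne\sign U\mid W,W')\le\rho_0$.
\end{assumption}

\begin{assumption}[Design regularity]\label{as:design}
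The following hold with positive constants and exponents $\ad,\au\in(0,1]$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\Pr(|v^\top D|\ge\tnd\mid\mathcal O)\ge p_{\mathrm{nd}}$ for unit $v\in\R^{d+1}$.
\item $\Pr(|U|\le t\mid\mathcal O)\ge c_{\mathrm{lt}}t^\ad$ for $0<t\le t_0$.
\item $\Pr(|v^\top D|\le t\mid\mathcal O)\le L_{\mathrm{ac}}t^\au$ for unit $v\in\R^{d+1}$ and $0<t\le1$.
\item For unit $v\in\R^d$ and $0<t\le t_0$, the events $A(v)=\{v^\top(z-z')\le-\tnd\}$ and $B(t)=\{0<U\le t\}$ satisfy, with $c_{\mathrm{assoc}}\le1$,
\[
\Pr(A(v)\cap B(t)\mid\mathcal O)\ge c_{\mathrm{assoc}}\Pr(A(v)\mid\mathcal O)\Pr(B(t)\mid\mathcal O).
\]
\end{enumerate}
\end{assumption}

Fix a failure probability $\delta\in(0,1)$ and define
\begin{gather*}
\lambda=1-2\rho_0,\qquad a=\tfrac12c_{\mathrm{assoc}}p_{\mathrm{nd}},\qquad \kappa=a\,c_{\mathrm{lt}}\tnd^\ad,\qquad r_0=t_0/\tnd,\\
\varepsilon=\delta_0+L_{\mathrm{ac}}(2\tau_s)^\au,\qquad x=3d\log n+\log(12/\delta),\qquad \Delta=\frac{x}{\lambda^2n}.
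\end{gather*}
The letters $c,C,C_0,\dots$ denote positive universal constants. For $n\ge d^2$, the bound of \citet{XTW} reads
\begin{equation}\label{eq:old}
\|\hat\gamma_{\mathrm{MRC}}-\gamma^*\|_2\le\Big[\frac C\kappa\Big(\sqrt\Delta+\frac\varepsilon\lambda\Big)\Big]^{1/\ad},
\end{equation}
with probability $1-\delta$, provided the right side is at most $r_0$.

\section{Key Structural Insight for Faster Calibration}
Let $\beta(t)=\Pr(0<U\le t)$ be the mass of near ties. Let $Q(t)=\sup_w\Pr(w\le\eta\le w+t)$ be the largest mass of an interval of length $t$.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{as:mono} and~\ref{as:design}, for $0<t\le t_0$ and unit $v\in\R^d$,
\[
Q(t)^2\le2\beta(t)+\delta_0,\qquad
\Pr(A(v)\cap B(t))\ \ge\ a\beta(t)\ \ge\ \frac{1-\delta_0}2\,\kappa\,(t/\tnd)^\ad .
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. To see what the lemma suggests, take $\delta_0=0$. A candidate farther than $t/\tnd$ from $\gamma^*$ reverses about $n^2\beta(t)$ nearly tied pairs. Each observation belongs to at most about $nQ(t)\lesssim n\sqrt{\beta(t)}$ of them. These pairs should therefore carry as much evidence as $n\sqrt{\beta(t)}$ independent comparisons. Choosing among the $n^{O(d)}$ linear rankings takes about $d\log n$ comparisons, which gives $\beta(t)\approx(d\log n/n)^2$. The next section makes this count rigorous.

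\section{Nearly Monotone Biased Predictor}\label{sec:upper}
\subsection{Windowed Rank Tournament Calibration}
Let $\hat\pi_\gamma(k)$ be the rank of $\gamma^\top z_k-\hat s_k$ in increasing order, with ties broken by index. Define $\pi_\gamma$ in the same way from the true $s_k$, and put $\pi^*=\pi_{\gamma^*}$. For rankings $\pi,\pi'$ and an integer $b\ge1$, set
\[
H_b(\pi,\pi')=\{(k,l):1\le\pi'(k)-\pi'(l)\le b,\ \pi(k)<\pi(l)\},\qquad
S(H)=\sum_{(k,l)\in H}\sign(y_k-y_l).
\]
Thus $H_b$ holds the disputed pairs that are at most $b$ places apart for the challenger $\pi'$, and $S$ is the predictor's net vote for the challenger.

\begin{algorithm}[ht]
\caption{Windowed Rank Tournament Calibration}\label{alg}
\begin{algorithmic}[1]
\Require Data $(z_k,\hat s_k,y_k)_{k\le n}$; failure probability $\delta$.
\State Score a challenge to $\gamma$ by $\gamma'$ as
\[
\Psi(\gamma,\gamma')=\max_{1\le b\le n}\Big\{S\big(H_b(\hat\pi_\gamma,\hat\pi_{\gamma'})\big)-30\sqrt{xb\,|H_b(\hat\pi_\gamma,\hat\pi_{\gamma'})|}\Big\}.
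\]
\State Choose $\hat\gamma\in\arg\min_{\gamma\in\R^d}\max_{\gamma'\in\R^d}\Psi(\gamma,\gamma')$.
\State Return $\hat p_0(X,\mathcal S)=\mathrm{logistic}\big(\hat\gamma^\top z(X)-\hat s(X,\mathcal S)\big)$.
\end{algorithmic}
\end{algorithm}

\textbf{Remark.} With $b=n$ and no penalty, the procedure maximizes rank correlation. A ranking is determined by which of $\binom n2$ halfspaces contain $\gamma$, so there are at most $(\binom n2+1)^d\le n^{2d}$ rankings. Hence the extrema exist and can be found by enumeration in $n^{O(d)}$ arithmetic operations.

\subsection{Analysis}
Assumptions~\ref{as:mono} and~\ref{as:design} are in force throughout this section, whose proofs are in Appendix~\ref{app:upper}. We first show that the winner reverses few pairs that are close in the true ranking. We then show that any distant candidate reverses many.

\begin{proposition}[Few local inversions]\label{prop:few}
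With probability at least $1-\delta/2$, for all integers $b\ge1$,
\[
|H_b(\pi_{\hat\gamma},\pi^*)|\le C\big(n^2\varepsilon/\lambda+bx/\lambda^2\big).
\]
\end{proposition}

\begin{proposition}[Local margin in the sample]\label{prop:many}
Let $n\ge4d$, $0<t\le t_0$ and $b=\lceil8nQ(t)+\log(4n/\delta)\rceil$. With probability at least $1-\delta/2$, every $\gamma$ with $\|\gamma-\gamma^*\|_2>t/\tnd$ satisfies
\[
|H_b(\pi_\gamma,\pi^*)|\ge an^2\beta(t)/32-9bx .
\]
\end{proposition}

\begin{theorem}[Finite-sample estimation error]\label{thm:upper}
There is a universal constant $C$ with the following property. Under Assumptions~\ref{as:mono} and~\ref{as:design}, if
\begin{equation}\label{eq:new}
\bar r:=\Big[\frac C\kappa\Big(\frac{\Delta^2}a+\frac\varepsilon\lambda\Big)\Big]^{1/\ad}\le r_0,
\end{equation}
then Algorithm~\ref{alg} satisfies $\|\hat\gamma-\gamma^*\|_2\le\bar r$ with probability at least $1-\delta$.
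\end{theorem}

The bound \eqref{eq:new} replaces $\sqrt\Delta$ in \eqref{eq:old} by $\Delta^2/a$ and keeps the same floor up to a universal constant. When $\varepsilon=0$, the rate improves from $n^{-1/(2\ad)}$ to $n^{-2/\ad}$, up to logarithms.

\subsection{Example: Outside Logit with Bounded Density}
The inequality $Q^2\le2\beta+\delta_0$ is tight only when the true logits cluster. If they do not, the same algorithm saves a factor of $d$.

\begin{corollary}[Bounded density]\label{cor:dens}
Suppose also that $\ad=1$, that $\eta$ has a density bounded by $K$, and that $\Delta\le c\,a\,c_{\mathrm{lt}}/K$. Then Theorem~\ref{thm:upper} holds with
\[
\bar r=\frac C\kappa\Big(\frac{x\log(4n/\delta)}{\lambda^2n^2}+\frac\varepsilon\lambda\Big).
\]
\end{corollary}

\section{Optimality of the Rate}\label{sec:lower}
Let $\mathcal P=\mathcal P(d,\rho_0,\delta_0,\tau_s)$ be the class of instances satisfying Assumptions~\ref{as:mono} and~\ref{as:design} with $\ad=\au=t_0=1$. The other design constants take universal values, fixed in Appendix~\ref{app:lower}, where the results of this section are proved.

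\begin{theorem}[Minimax lower bound]\label{thm:lower}
There are universal $c,n_0$ such that, for $d\ge3$ and $n\ge\max\{d^3,n_0\}$, every estimator $\tilde\gamma$ has an instance in $\mathcal P$ on which, with probability at least $1/4$,
\[
\|\tilde\gamma-\gamma^*\|_2\ge c\min\Big\{1,\ \Big(\frac{\rho_0\,d\log n}n\Big)^2+\frac{\delta_0}{1-2\rho_0}+\tau_s\Big\}.
\]
\end{theorem}

Fix $\rho_0\in(0,1/2)$, let $d\ge3$, let $n\ge d^3$ be large, and let $\delta_0,\tau_s$ be small. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the least error that can be guaranteed over $\mathcal P$ with probability $0.9$ is
\[
\Theta\big((d\log n/n)^2+\delta_0+\tau_s\big).
\]

MRC falls short of this rate. Recall that it maximizes the number of pairs with $(y_k-y_l)\theta^\top(W_k-W_l)>0$ over unit vectors $\theta=(\theta_z,\theta_s)$, and reports $-\theta_z/\theta_s$. We count its error as infinite if $\theta_s=0$.

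\begin{theorem}[Suboptimality of MRC]\label{thm:mrc}
For $\rho_0\in(0,1/2)$, $d\ge1$ and $n\ge\max\{d,n_0\}$, there is an instance in $\mathcal P(d,\rho_0,0,0)$ on which, with probability at least $\rho_0/8$, every MRC solution has error greater than $1/(100n)$.
\end{theorem}

\section{Discussion and Extension}
\subsection{Assortment Optimization}
The gain passes to decisions by the argument of \citet[Theorem~5]{XTW}. The logistic function is $1/4$-Lipschitz, so on the event of Theorem~\ref{thm:upper},
\[
|\hat p_0-p_0|\le\tfrac14\big(\bar r\|z(X)\|_2+|\hat s-s|\big)\qquad\text{for all }(X,\mathcal S).
\]
Fix $X$ and let item revenues lie in $[0,R_{\max}]$. Over all assortments, let $\varepsilon_s$ be the largest error in $s$, and let $\varepsilon_q$ be the largest $\ell_1$ error in the choice shares given purchase. Expected revenue is $1-p_0$ times the mean revenue given purchase. Its estimate is therefore off by at most $R_{\max}(|\hat p_0-p_0|+\varepsilon_q)$, and the plug-in optimal assortment loses at most
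\[
\tfrac12R_{\max}\big(\bar r\|z(X)\|_2+\varepsilon_s+4\varepsilon_q\big).
\]

\subsection{Query Budget and Limitations}
The floor often dominates, for example when the utilities are learned from the same $n$ purchases. The benefit of Theorem~\ref{thm:upper} is then a smaller query budget. Up to logarithms, the floor is reached with $d/\sqrt\varepsilon$ predictor queries, where \eqref{eq:old} asks for $d/\varepsilon^2$.

Our lower bound covers unit exponents only, and the two bounds do not match in their dependence on $\rho_0$. The hard instance for the sampling term has very large features. Assumption~\ref{as:design} allows these, and Corollary~\ref{cor:dens} shows that more regular designs can be easier. Finally, Algorithm~\ref{alg} runs in polynomial time only for fixed $d$.

\section{Conclusion}
A nearly monotone predictor determines the outside-option coefficients to within $(d\log n/n)^2+\delta_0+\tau_s$ in the leading case, and each term is necessary. Rank correlation misses this rate because a single prediction can sway too many comparisons. Restricting the comparisons to windows removes that weakness.

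\appendix
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
Two logits in a common interval of length $t$ have $|U|\le t$. Hence $Q(t)^2\le2\beta(t)+\Pr(U=0)$, and $\Pr(U=0)\le\delta_0$ because $\mathcal G\subseteq\mathcal O$. The law of $D$ given $\mathcal O$ is symmetric, so (i) gives $\Pr(A(v)\mid\mathcal O)\ge p_{\mathrm{nd}}/2$. Multiplying (iv) by $\Pr(\mathcal O)$ gives the second inequality. By symmetry and (ii), $\beta(t)\ge\frac12\Pr(\mathcal O)c_{\mathrm{lt}}t^\ad$, which gives the third.\qed

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}
\paragraph{Notation.}
For a graph $\Gamma$, let $\nu_b(\Gamma)$ be the largest number of edges in a subgraph of maximum degree at most $b$. This quantity is monotone and subadditive in $\Gamma$, and deleting a vertex lowers it by at most $b$.

Enlarge $\mathcal G$ to the symmetric set of all untied pairs that obey the flip bound. Let $\Gamma_{\mathrm{bad}}$ be the graph of sample pairs outside $\mathcal G$. For a sample pair in $\mathcal G$ with $\eta_k>\eta_l$,
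\begin{equation}\label{eq:drift}
\E[\sign(y_k-y_l)\mid W_1,\dots,W_n]\ge\lambda .
\end{equation}

\begin{lemma}[Concentration of degree-bounded counts]\label{lem:conc}
Let $\Gamma$ join two independent observations when they form a pair in a fixed symmetric set. For every integer $b\ge1$, each of
\[
\nu_b(\Gamma)\le2\,\E\nu_b(\Gamma)+8bx,\qquad \nu_b(\Gamma)\ge\tfrac12\E\nu_b(\Gamma)-9bx
\]
holds with probability at least $1-e^{-x}$.
\end{lemma}
\begin{proof}
We use the following case of the self-bounding inequalities of \citet{MR}; see also \citet{BLM}. Let $f\ge0$ be a function of independent variables, and let $f_k$ not depend on the $k$th variable. If $0\le f-f_k\le1$ and $\sum_k(f-f_k)\le2f$, then for $t>0$,
\[
\Pr(f\ge\E f+t)\le e^{-t^2/(4\E f+4t)},\qquad \Pr(f\le\E f-t)\le e^{-t^2/(4\E f+2t/3)}.
\]
Take $f=\nu_b(\Gamma)/b$ and $f_k=\nu_b(\Gamma-k)/b$. Then $b(f-f_k)$ is at most the degree of $k$ in a fixed optimal subgraph, so both conditions hold. For the upper tail, take $t=\E f+8x$; the exponent is at least $t/8\ge x$. The lower bound is trivial unless $\E f\ge18x$. In that case $t=\E f/2$ gives the exponent $3\E f/52\ge x$.
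\end{proof}

\begin{lemma}[Plug-in stability]\label{lem:stab}
Suppose $\Gamma$ contains every pair ordered differently by $\pi$ and $\hat\pi$, and every pair ordered differently by $\pi'$ and $\hat\pi'$. Then
\[
|H_b(\pi,\pi')\,\triangle\,H_b(\hat\pi,\hat\pi')|\le18\,\nu_b(\Gamma).
\]
\end{lemma}
\begin{proof}
Write $\nu=\nu_b(\Gamma)$. Let $Z$ be the set of vertices of degree $b$ in an optimal subgraph, so $|Z|\le2\nu/b$. By optimality, every edge of $\Gamma$ that avoids $Z$ lies in that subgraph. There are thus at most $\nu$ such edges.

Delete the vertices of $Z$ from all four rankings, one at a time. A deletion removes at most $2b$ pairs from $H_b$. It adds at most $b$, namely pairs at distance $b+1$ that straddled the deleted vertex. The two sets together therefore change by at most $6b|Z|\le12\nu$ pairs.

On the remaining vertices, replacing $\pi$ by $\hat\pi$ changes at most $\nu$ pairs. Also, $\pi'$ can be turned into $\hat\pi'$ by at most $\nu$ adjacent transpositions. Each changes at most five members of $H_b$: the transposed pair and four pairs at the ends of the two windows. The total is $12\nu+\nu+5\nu$.
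\end{proof}

\subsection{Proof of Proposition~\ref{prop:few}}
Since $H_b=H_n$ for $b>n$, we may assume $b\le n$. Put $E_b=n^2\varepsilon+16bx$. Let $\Gamma_\gamma$ join $k$ and $l$ when $|\theta_\gamma^\top(W_k-W_l)|\le2\tau_s$.

\textbf{Step 1: Three uniform bounds.} We claim that with probability at least $1-\delta/2$, for all $\gamma$ and all $b\le n$,
\begin{gather}
|S(H)-\E[S(H)\mid W_1,\dots,W_n]|\le\sqrt{8xb|H|}\quad\text{for }H=H_b(\pi^*,\pi_\gamma),\ H_b(\pi_\gamma,\pi^*),\label{eq:e1}\\
\nu_{2b}(\Gamma_{\mathrm{bad}})\le E_b,\label{eq:e2}\\
\nu_b(\Gamma_\gamma)\le E_b.\label{eq:e3}
\end{gather}

Given the $W_k$, the $y_k$ are independent and there are at most $2n^{2d+1}$ sets $H$ in \eqref{eq:e1}. Each has maximum degree at most $2b$. Changing $y_k$ changes $S(H)$ by at most $2\deg_H(k)$, and $\sum_k4\deg_H(k)^2\le16b|H|$. By the bounded-differences inequality, \eqref{eq:e1} fails with probability at most $4n^{2d+1}e^{-x}$.

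Since $\E\nu_{2b}(\Gamma_{\mathrm{bad}})\le\binom n2\delta_0$, Lemma~\ref{lem:conc} shows that \eqref{eq:e2} fails with probability at most $ne^{-x}$.

For \eqref{eq:e3}, consider the nonempty polyhedron $\{g\in\R^d:\Gamma_\gamma\subseteq\Gamma_g\}$. Its point of least norm lies in the span of the active constraint normals. That point is therefore the least-norm solution of at most $d$ equations $\theta_g^\top(W_k-W_l)=2\tau_s$. There are at most $n^{2d}$ choices of their indices. Fix a choice and condition on the at most $2d$ observations involved, which fixes $g$. As $\|\theta_g\|_2\ge1$, Assumption~\ref{as:design}(iii) shows that two of the other observations are adjacent in $\Gamma_g$ with probability at most $\varepsilon$. Apply Lemma~\ref{lem:conc} to those observations and restore the $2d$ vertices. This gives
\[
\nu_b(\Gamma_g)\le n^2\varepsilon+8bx+2db\le E_b
\]
except with probability $e^{-x}$. So \eqref{eq:e3} fails with probability at most $n^{2d+1}e^{-x}$.

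The three failure probabilities sum to at most $6n^{3d}e^{-x}=\delta/2$. None of the events involves $\hat s$, and the rest of the proof is deterministic.

\textbf{Step 2: Passing to the learned values.} Any pair ordered differently by $\pi_\gamma$ and $\hat\pi_\gamma$ lies in $\Gamma_\gamma$. By Lemma~\ref{lem:stab} and \eqref{eq:e3}, the sets $H=H_b(\pi_\gamma,\pi_{\gamma'})$ and $\hat H=H_b(\hat\pi_\gamma,\hat\pi_{\gamma'})$ satisfy
\begin{equation}\label{eq:sym}
|H\triangle\hat H|\le36E_b\qquad\text{for all }\gamma,\gamma'.
\end{equation}

\textbf{Step 3: The truth withstands every challenge.} Let $H=H_b(\pi^*,\pi_{\gamma'})$. By \eqref{eq:drift} and \eqref{eq:e2}, the conditional mean of $S(H)$ is at most $-\lambda|H|+2E_b$. Using \eqref{eq:e1}, \eqref{eq:sym} and $xb\le E_b/16$,
\[
S(\hat H)\le38E_b+\sqrt{8xb(|\hat H|+36E_b)}\le43n^2\varepsilon+688xb+3\sqrt{xb|\hat H|}.
\]
If $|\hat H|>900xb$, then $688xb\le27\sqrt{xb|\hat H|}$. Otherwise $S(\hat H)\le|\hat H|\le30\sqrt{xb|\hat H|}$. Hence $\Psi(\gamma^*,\gamma')\le43n^2\varepsilon$ for every $\gamma'$.

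\textbf{Step 4: The truth as challenger.} By Step 3 and the definition of $\hat\gamma$, we have $\Psi(\hat\gamma,\gamma^*)\le43n^2\varepsilon$. Let $H=H_b(\pi_{\hat\gamma},\pi^*)$. For any fixed set of this form, the conditional mean of $S(H)$ is at least $\lambda|H|-2E_b$. So \eqref{eq:e1} and \eqref{eq:sym} give
\[
\lambda|H|-38E_b-\sqrt{8xb|H|}-30\sqrt{xb(|H|+36E_b)}\le43n^2\varepsilon .
\]
Therefore
\[
\lambda|H|\le CE_b+33\sqrt{xb|H|}\le CE_b+\frac\lambda2|H|+\frac{33^2xb}{2\lambda},
\]
and rearranging proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:many}}
Write $r=t/\tnd$, $Q=Q(t)$ and $\beta=\beta(t)$. For a unit $v\in\R^d$, let $\Gamma^v$ join $k$ and $l$ if, in one of the two orientations,
\[
0<\eta_k-\eta_l\le t\qquad\text{and}\qquad v^\top(z_k-z_l)\le-\tnd.
\]

\textbf{Step 1: Near ties fall within the window.} The probability that some interval $[\eta_l,\eta_l+t]$ contains $b$ other sample logits is at most $n(enQ/b)^b\le ne^{-b}\le\delta/4$. Outside this event, $0<\eta_k-\eta_l\le t$ implies $1\le\pi^*(k)-\pi^*(l)\le b$.

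\textbf{Step 2: Reduction to finitely many directions.} Let $\|\gamma-\gamma^*\|_2>r$. Consider the polytope of those $g\in[-2r,2r]^d$ for which
\[
\eta_k-\eta_l+g^\top(z_k-z_l)\ge0\quad\text{whenever }\eta_k>\eta_l\text{ and }\pi_\gamma(k)>\pi_\gamma(l).
\]
These inequalities hold at $0$ and at $\gamma-\gamma^*$, so they hold on the segment between them. The polytope thus has a point, and hence a vertex $g$, of norm greater than $r$. Put $v=g/\|g\|_2$. Every edge of $\Gamma^v$, oriented as above, has
\[
\eta_k-\eta_l+g^\top(z_k-z_l)<t-r\tnd=0,
\]
so it must have $\pi_\gamma(k)<\pi_\gamma(l)$. By Step 1, $|H_b(\pi_\gamma,\pi^*)|$ is at least the number of edges of $\Gamma^v$.

The vertex $g$ is the unique solution of $d$ equations, each of the form $\eta_k-\eta_l+g^\top(z_k-z_l)=0$ or $g_j=\pm2r$. There are at most $(n^2+2d)^d\le n^{3d}$ choices of their indices.

\textbf{Step 3: Counting edges.} Fix a choice and condition on the at most $2d$ observations involved, which fixes $v$. Restrict $\Gamma^v$ to the other $n'\ge n/2\ge2$ observations. By Lemma~\ref{lem:key}, a pair is an edge with probability at least $2a\beta$. Given both endpoints of an edge, each has at most $2nQ\le b/4$ further neighbors in expectation. By Markov's inequality, both have degree at most $b$ with probability at least $1/2$. Hence
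\[
\E\nu_b(\Gamma^v)\ge\binom{n'}2a\beta\ge an^2\beta/16.
\]
Lemma~\ref{lem:conc} and a union bound over the choices finish the proof. The total failure probability is at most $\delta/4+n^{3d}e^{-x}\le\delta/2$.\qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:dens}}
The two propositions give a universal $C_0\ge1$ with the following property. If $n\ge4d$, $0<t\le t_0$ and
\begin{equation}\label{eq:master}
a\beta(t)>C_0\Big[\frac\varepsilon\lambda+\Delta Q(t)+\Delta\frac{\log(4n/\delta)}n\Big],
\end{equation}
then $\|\hat\gamma-\gamma^*\|_2\le t/\tnd$ with probability at least $1-\delta$. We check \eqref{eq:master} at $t=\tnd\bar r$.

For the theorem, note that $\kappa r_0^\ad=ac_{\mathrm{lt}}t_0^\ad\le a\le1/2$. So \eqref{eq:new} with $C\ge1$ forces $\delta_0\le1/2$ and $\Delta\le1/2$, and in particular $n\ge2x\ge4d$. Lemma~\ref{lem:key} then gives
\[
a\beta(t)\ge\frac C4\Big(\frac{\Delta^2}a+\frac\varepsilon\lambda\Big),\qquad
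C_0\Delta Q(t)\le\frac{a\beta(t)}2+\frac{C_0^2\Delta^2}a+\frac{C_0}2(\Delta^2+\delta_0).
\]
Since $\log(4n/\delta)/n\le\Delta$, condition \eqref{eq:master} holds once $C$ is large enough.

For the corollary, $\Pr(\mathcal O)=1$, so $\beta(t)\ge c_{\mathrm{lt}}t/2$ and $Q(t)\le Kt\le2K\beta(t)/c_{\mathrm{lt}}$. With $c=1/(4C_0)$ we get $C_0\Delta Q(t)\le a\beta(t)/2$. Also $c_{\mathrm{lt}}\le2K$, so again $\Delta\le1/2$ and $n\ge4d$. Finally $a\beta(t)\ge\kappa\bar r/2$, which gives \eqref{eq:master} for large $C$.\qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
\paragraph{Preliminaries.}
We specify the law of $(z,s)$ directly. Any bounded law arises as a purchase-only law of the choice model: offer two items of utility $s-\log2$, and weight arrivals in proportion to $1/(1-p_0)$. The purchased item is then a fair coin.

Below, $G$ is uniform on $[-1,1]^d$ and $u$ is uniform on $[0,1]$. All primitive random variables are independent, and primes denote independent copies. We use two facts.
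\begin{enumerate}[label=(F\arabic*)]
\item For unit $v$, the density of $v^\top G$ is at most $1$, because hyperplane sections of the unit cube have volume at most $\sqrt2$ \citep{Ball}. If $z$ is $G$ plus an independent vector, symmetry then gives $\Pr(v^\top(z-z')\le-1/4)\ge1/4$.
\item For $|w|\le1/2$ and $0<t\le1$, we have $\Pr(0<u-u'+w\le t)\ge t/16$. Indeed, $u-u'$ has density at least $1/4$ on $(-w,-w+t/4]$.
\end{enumerate}

Each of our designs satisfies the following, for a universal $K_0\ge1$.
\begin{enumerate}[label=(D\arabic*)]
\item For unit $v\in\R^{d+1}$, the variable $v^\top W$ has a density of $L^2$ norm at most $K_0$.
\item For unit $v\in\R^d$ and $0<t\le1$, $\Pr(0<U\le t,\ v^\top(z-z')\le-1/4)\ge t/500$.
\end{enumerate}
By Cauchy--Schwarz, (D1) bounds the densities of $v^\top D$ and of $U$ by $K_0^2$. Assumption~\ref{as:design} therefore holds with unit exponents, $t_0=1$ and
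\[
\tnd=\frac1{4K_0^2},\quad p_{\mathrm{nd}}=\frac12,\quad c_{\mathrm{lt}}=\frac1{500},\quad L_{\mathrm{ac}}=2K_0^2,\quad c_{\mathrm{assoc}}=\frac1{500K_0^2}.
\]
These constants define $\mathcal P$. The \emph{base design} is $z=G$, $s=-u$. It satisfies (D1), since each unit projection has density at most $\sqrt2$. When $\gamma^*=\pm re_1$ with $0\le r\le1/4$, facts (F1) and (F2) give (D2) with $t/64$ in place of $t/500$.

To prove a lower bound $r$, we build a prior on instances with $\gamma_1^*=\sigma r$ for each sign $\sigma=\pm1$. Suppose both priors give $\mathcal P$ mass at least $0.9$, and the two marginal laws of the data are within $0.3$ in total variation. Any estimator then has error at least $r$ with average probability at least $0.35$. It thus has this error with probability at least $1/4$ on some instance in $\mathcal P$. It suffices to treat the three terms of Theorem~\ref{thm:lower} separately, each when it is positive.

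\subsection{Proof of Theorem~\ref{thm:lower}: the Two Floor Terms}
\textbf{The term $\tau_s$.} Let $r=\min\{\tau_s,1/4\}$, and take
\[
\gamma^*=\sigma re_1,\qquad z=G,\qquad s=-u+\sigma rG_1,\qquad \hat s=-u,\qquad Y=\eta=u.
\]
The law of the data does not depend on $\sigma$. Condition (D2) follows from (F1) and (F2). For (D1), write $v^\top W=(v_z+\sigma rv_se_1)^\top G-v_su$. Either $|v_s|\ge1/2$ or the coefficient of $G$ has norm at least $1/2$, so the density is at most $2$.

In all remaining constructions, $\hat s=s$.

\textbf{The term $\delta_0/\lambda$.} Use the base design with $\gamma^*=\sigma re_1$, so that $\eta=u+\sigma rG_1$. Call a pair \emph{close} if $|u-u'|\le2r$. Close pairs have mass at most $4r$, and every other pair is ordered by $u$ under both signs. If $\lambda\ge1/8$, it is enough to take $Y=u$ and $r=\delta_0/4$.

If $\lambda<1/8$, set $p=\sqrt{2\lambda}<1/2$ and $r=\min\{1/4,\delta_0/(640\lambda)\}$. Split the range of $u$ into $M$ equal cells. The prior marks each cell independently with probability $p/(1-p)\le2p$. An observation receives the mode $\omega=\sigma$ with probability $p$. Otherwise it receives $\omega=-\sigma$ if its cell is marked, and $\omega=0$ if not. With a fresh fair sign $\varsigma$, put
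\[
Y=\varsigma(4+2\omega)+\mathrm{logistic}(V),
\]
where $V=u+\omega rG_1$ for $\omega=\pm1$, and $V$ is a fresh uniform variable for $\omega=0$.

Condition on $(W,W')$. Outcomes with different levels $\varsigma(4+2\omega)$ contribute zero to the mean of $\sign(Y-Y')$, as reversing both signs $\varsigma,\varsigma'$ shows. Outcomes with equal levels and mode $0$ also contribute zero. Unless the pair is close and both cells are marked, we therefore have, almost surely,
\[
\E[\sign(Y-Y')\sign U\mid W,W']\ge p^2/2=\lambda.
\]
Ties have probability zero, so the flip probability is at most $\rho_0$. The excluded pairs have expected mass at most $16p^2r+1/M\le\delta_0/10$ for large $M$. By Markov's inequality, the prior gives $\mathcal P$ mass at least $0.9$.

When the $n$ observations fall in distinct cells, their modes are marginally i.i.d., with probabilities $p,p,1-2p$ for $+1,-1,0$. This holds under either sign. The total variation distance is thus at most $n^2/M$, which is small for large $M$.

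\subsection{Proof of Theorem~\ref{thm:lower}: the Sampling Term}
The design consists of a background that is nearly insensitive to $\sigma$, together with many small groups. About $d/2$ of the groups are ordered in a way that reveals $\sigma$. Prediction errors in the other groups hide which ones these are. Set
\[
p=\frac{\rho_0}2,\quad m=\Big\lfloor\frac{d-1}2\Big\rfloor,\quad M=\lfloor n^{5/6}\rfloor,\quad \mu=\frac{p\log n}{24n},\quad N=\lceil(m\mu)^{-2}\rceil,\quad r=\frac1{16N}.
\]
For $n\ge\max\{d^3,n_0\}$ we have $M\mu\le1/2$ and $n^{4/3}/\log^2n\le N\le2(m\mu)^{-2}$. Since $m\ge d/4$, it follows that $r\ge c(\rho_0d\log n/n)^2$.

\begin{lemma}[A spread point set]\label{lem:points}
There are $\zeta_1,\dots,\zeta_N$, with $\zeta_j\in[0,1]$ for even $j$ and $\zeta_j\in[2,3]$ for odd $j$, with the following property. For every unit $(v_1,v_s)\in\R^2$, at most $CN$ pairs of the numbers $\phi_j=v_1\zeta_j-v_sj/N$ are within $4/N$ of each other.
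\end{lemma}
\begin{proof}
Draw the $\zeta_j$ independently and uniformly from their intervals, and fix $v$. Every interval $I$ of length $16/N$ has $\sum_j\Pr(\phi_j\in I)\le C_1$. If $|v_1|\ge1/\sqrt2$, this holds because each $\phi_j$ has density at most $\sqrt2$. Otherwise, the sum over each parity class equals $\E\,\#\{j:v_1\zeta-v_sj/N\in I\}$ for a single uniform $\zeta$, and this count is at most $16\sqrt2+1$.

The number of pairs within $8/N$ thus has mean at most $C_1N$. Only pairs that share an index are dependent, so its variance is at most $C_1N+C_1^2N$. By Chebyshev's inequality, it exceeds $CN$ with probability less than $1/(7N)$ when $C$ is large. Take a union bound over a $1/N$-net of the circle with at most $7N$ points. Moving $v$ by $1/N$ changes each $\phi_j-\phi_{j'}$ by at most $4/N$.
\end{proof}

\textbf{Step 1: The design.} Let $\Lambda$ be a large parameter. In Steps 1--5, $o(1)$ denotes a quantity that tends to zero uniformly as $\Lambda\to\infty$, with $n,d,\rho_0$ fixed.

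With probability $1-M\mu$, an observation is \emph{background}. Then $J$ is uniform on $\{1,\dots,N\}$ and
\[
z=(\zeta_J+G_1/N,G_2,\dots,G_d),\qquad s=2-(J+u/2)/N .
\]
With probability $\mu$ each, it belongs to \emph{group} $g\in\{1,\dots,M\}$. Then $\xi$ is uniform on $[1,2]$ and
\[
z=G+\Lambda^{g+1}\xi\,(0,1,g,\dots,g^{2m-1}),\qquad s=-u/N-\Lambda^g\xi g^{2m}.
\]
Here and below, vectors are padded with a zero if $d$ is even.

The prior draws a uniform $m$-subset $\mathcal A$ of the groups, which we call \emph{active}. Write
\[
P(g)=\prod_{j\in\mathcal A}(g-j)^2=g^{2m}+\sum_{i<2m}P_ig^i,\qquad
\gamma^*=(\sigma r,P_0/\Lambda,\dots,P_{2m-1}/\Lambda).
\]
The law of $W$ depends on neither $\sigma$ nor $\mathcal A$. The true logit is
\[
\eta=\begin{cases}
-2+(J+u/2)/N+\sigma r(\zeta_J+G_1/N)+o(1)&\text{in the background},\\
u/N+\gamma^{*\top}G=(u+\sigma G_1/16)/N+o(1)&\text{in an active group},\\
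\Lambda^gP(g)(\xi+o(1))&\text{in an inactive group }g.
\end{cases}
\]
Inactive groups have $1\le P(g)\le M^{2m}$. For large $\Lambda$, two background observations satisfy
\begin{equation}\label{eq:gap}
|NU-(J-J')|\le3/4 .
\end{equation}
The logits therefore occupy disjoint ranges in this increasing order: the background values $J=1,\dots,N$; all active groups together; the inactive groups in order of $g$.

\textbf{Step 2: The predictor.} An observation in an active group has mode $\omega=\sigma$. One in an inactive group has mode $0$ with probability $1-p$. Otherwise it is a \emph{decoy}, with mode $+1$ or $-1$, each with probability $p/2$. Define a reference score $V^0$ and a score $V$ by
\[
\begin{array}{lll}
&V^0&V\\[2pt]
\text{background}&J+u/2&N(\eta+2)-\sigma\zeta_J/16\\
\text{active}&N+5+2\omega+u+\omega G_1/16&N+5+2\sigma+N\eta\\
\text{decoy}&N+5+2\omega+u+\omega G_1/16&V^0\\
\text{mode }0&N+10+2g+\xi&N+10+2g+\eta/(\Lambda^gP(g)).
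\end{array}
\]
Then $V=V^0+\sigma rG_1+o(1)$ in the background, and $V=V^0+o(1)$ elsewhere.

The prior also draws an independent standard gamma process $h$ on $[0,\infty)$. Its increments are independent, and over an interval of length $\ell$ the increment is $\mathrm{Gamma}(\ell,1)$. Its paths are almost surely strictly increasing. The predictor reports $Y=h(V)$.

Among observations that are not decoys, $V$ is strictly increasing in $\eta$. Indeed, it is increasing and affine on each range from Step 1, and it preserves the order of the ranges. Given $(W,W')$, a pair contains a decoy with probability at most $2p=\rho_0$. So Assumption~\ref{as:mono} holds with no bad pairs.

\textbf{Step 3: Condition (D1).} The $L^2$ norm of a mixture is at most the weighted sum of the norms of its components. A density bounded by $L$ has norm at most $\sqrt L$.

Consider the background. If $\|(v_2,\dots,v_d)\|_2\ge1/2$, the density is at most $2$ by (F1). Otherwise $\|(v_1,v_s)\|_2\ge1/2$. Convolution does not increase the $L^2$ norm, so it suffices to treat $v_1z_1+v_ss$ for a unit $(v_1,v_s)$. Given $J=j$, its density $f_j$ is at most $3N$ and is supported within $2/N$ of $2v_s+\phi_j$. By Lemma~\ref{lem:points},
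\[
\Big\|\frac1N\sum_jf_j\Big\|_2^2\le N^{-2}\cdot3N\cdot(N+2CN)=3+6C.
\]

Now consider the groups. If $\|v_z\|_2\ge1/2$, every group has density at most $2$. Otherwise $|v_s|\ge1/2$, and
\[
v^\top W=v_z^\top G-v_su/N+\Lambda^g\xi R(g),
\]
where $R$ is a polynomial of degree $2m$ with leading coefficient $-v_s$. All but at most $2m$ integers $g$ are at distance at least $1/2$ from every complex root of $R$. For these, $|R(g)|\ge4^{-m}/2$, so the density is at most $1$ once $\Lambda\ge2\cdot4^m$. The exceptional groups have density at most $2N$, because of $u$. They contribute at most $2m\mu\sqrt{2N}\le4$ to the norm.

\textbf{Step 4: Condition (D2).} First let $t\le2/N$. Both observations are active with probability $(m\mu)^2\ge1/N$. In that case $NU=u-u'+N\gamma^{*\top}(G-G')$. The last term is at most $1/2$ in absolute value, and $u,u'$ are independent of $z,z',G,G'$. By (F1) and (F2), the probability in (D2) is at least
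\[
\frac1N\cdot\frac14\cdot\frac{\min\{Nt,1\}}{16}\ge\frac t{128}.
\]

Now let $2/N<t\le1$. Both observations are background with probability at least $1/4$. Suppose $J-J'$ is odd and lies in $[1,Nt/2]$. Then $0<U\le t$ by \eqref{eq:gap}. For one of the two parities of $J$, we also have $v_1(z_1-z_1')\le-|v_1|/2$. There are at least $Nt/6$ such differences, each with at least $N/5$ suitable values of $J$. Independently, by (F1), the other coordinates contribute at most $-\|(v_2,\dots,v_d)\|_2/4$ with probability at least $1/4$. The probability in (D2) is thus at least $t/480$.

The instance therefore lies in $\mathcal P$ almost surely for all large $\Lambda$.

\textbf{Step 5: Replacing $V$ by $V^0$.} Reveal to the estimator each observation's component, its variables $J,G,u,\xi$, and its mode. Conditionally on these and on $\mathcal A$, we compare the laws of $(h(V_k))_k$ and $(h(V_k^0))_k$.

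Sort the reference scores, which are almost surely distinct. Let $\ell_1,\dots,\ell_n$ be their successive gaps, starting from $0$, and let $\ell_i'$ be the corresponding differences of the $V_k$. The Kullback--Leibler divergence between two gamma laws of unit scale is the Bregman divergence of the log-gamma function at their shapes. That function has second derivative $\sum_{j\ge0}(\ell+j)^{-2}\le\ell^{-2}+\ell^{-1}$. So if $|\ell_i'-\ell_i|\le\ell_i/2$ for all $i$, the divergence between the two laws is at most
\begin{equation}\label{eq:kl}
3\sum_i\frac{(\ell_i'-\ell_i)^2}{\min\{\ell_i,1\}^2}.
\end{equation}

Put $w=\sqrt n\log n/N$, so that $8r\le w\le1/2$. Two background reference scores lie within $w$ of each other with probability at most $4w/N$. Outside an event of probability $2n^2w/N$, every gap with a background endpoint is therefore at least $w$. Such gaps change by at most $2r+o(1)$, and all other gaps change by $o(1)$. The upper limit of \eqref{eq:kl} as $\Lambda\to\infty$ is then at most $12nr^2/w^2$.

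By Pinsker's inequality and the reverse Fatou lemma, the upper limit of the total variation distance between the two experiments is at most
\[
\frac{2n^2w}N+\frac{\sqrt{6n}\,r}w\le\frac{2\log^5n}{n^{1/6}}+\frac1{\log n}.
\]
For $n\ge n_0$ we can thus fix a finite $\Lambda$ that makes this distance at most $0.05$ for both signs.

\textbf{Step 6: Hiding the active groups.} With $V^0$ in place of $V$, the law of all the data given the components and modes depends on neither $\sigma$ nor $\mathcal A$. It remains to compare the laws of the components and modes.

Let $\mathbb P_\circ$ be their law when no group is active. For one observation, the likelihood ratio of $(\sigma,\mathcal A)$ with respect to $\mathbb P_\circ$ is
\[
L_{\mathcal A}=1+\One\{g\in\mathcal A\}\Big(\frac2p\One\{\omega=\sigma\}-1\Big).
\]
For an independent copy $\mathcal A'$ and $I=|\mathcal A\cap\mathcal A'|$, we have $\E_\circ[L_{\mathcal A}L_{\mathcal A'}]=1+\mu I(2/p-1)$. Also $\E\binom Ij\le\binom mj(m/M)^j$. The $\chi^2$ divergence of the $n$-sample mixture from $\mathbb P_\circ$ therefore satisfies
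\[
1+\chi^2\le\E e^{2n\mu I/p}=\E n^{I/12}=\sum_j(n^{1/12}-1)^j\,\E\binom Ij\le\exp\big(n^{1/12}m^2/M\big).
\]
Since $m\le n^{1/3}$, the exponent is $O(n^{-1/12})$. For $n\ge n_0$, both mixtures are within $0.05$ of $\mathbb P_\circ$ in total variation. Together with Step 5, the two laws of the data are within $0.2$ of each other. This proves the lower bound $r$ and completes the proof of Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:mrc}}
Let $\gamma^*=0$. With probability $1-1/n$, draw an \emph{ordinary} observation from the base design, with $Y=\eta=u$. With probability $1/n$, draw an \emph{outlier} with $z=G+100ne_1$ and $s=3-u$. An outlier has $Y=2$ with probability $\rho_0/2$, and $Y=\eta$ otherwise. Assumption~\ref{as:mono} holds with $\delta_0=0$. Condition (D1) holds because the design is a mixture of translates of the base design, and ordinary pairs give (D2).

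With probability at least $\rho_0/(2e)$, the sample has exactly one outlier and it has $Y=2$. Condition on this event. Say that $\theta$ \emph{loses} a pair if the pair does not count toward the MRC objective.

The direction $\theta_\gamma$ with $\gamma=e_1/(20n)$ ranks the outlier highest. It loses only ordinary pairs with $|u_k-u_l|\le1/(10n)$, whose expected number is at most $(n-1)/10$. With probability at least $0.8$, it loses at most $(n-1)/2$ pairs.

Any $\theta$ with error at most $1/(100n)$ is a positive multiple of $\pm\theta_\gamma$ for some $\|\gamma\|_2\le1/(100n)$. For such $\gamma$ we have $|\gamma^\top G|\le0.01$. The direction $\theta_\gamma$ ranks the outlier lowest, so it loses at least $n-1$ pairs. The direction $-\theta_\gamma$ loses every ordinary pair with $|u_k-u_l|>0.02$. By Markov's inequality, with probability at least $0.9$ there are at least $0.6\binom{n-1}2\ge n-1$ such pairs.

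Hence, with probability at least $0.7\rho_0/(2e)\ge\rho_0/8$, no direction with error at most $1/(100n)$ maximizes the objective.\qed

\end{document}
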